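# Greybox Learning of Event-Recording Automata with an Optimal Guarantee on the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Mukherjee and Raskin showed that a deterministic event-recording automaton with the minimum number of states can be learned from membership and inclusion queries. Their algorithm solves an NP-hard problem in every round, and its heuristic variant has no size guarantee. We determine, for every fixed alphabet, exactly how close to the minimum a polynomial-time learner can come. With one or two events, it can reach the minimum. With $k\ge3$ events, the best possible factor is the ordered Bell number $F_k=13,75,541,\dots$ We give a learner that achieves this factor for every maximal constant, and prove that no polynomial-time learner achieves $F_k-\varepsilon$ unless $\mathsf P=\mathsf{NP}$.

## 1 Introduction

Active learning builds a formal model by questioning a Teacher who knows the intended behaviour. A model that people will read should be small. For regular languages, Angluin's algorithm $L^*$ [3] finds the smallest DFA in polynomial time. This paper asks how much of that guarantee survives for deterministic event-recording automata (DERA) [2], in which each event has a clock measuring the time since its last occurrence.

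Majumdar, Mukherjee and Raskin [14] learn DERA by a greybox method. Given the alphabet $\Sigma$ and the maximal constant $K$, the learner already knows the set $\mathsf{RegL}$ of region words that some timed word realizes. It looks for a DFA $C$ with
$$L(C)\cap\mathsf{RegL}=\mathsf{RW}_K(L),\tag{1}$$
where $\mathsf{RW}_K(L)$ is the set of region words of the target $L$. Their main theorem states that their algorithm tLSep terminates and is correct. It also states that the output has the minimum number of states, provided that each round checks strong completeness and minimizes an incompletely specified automaton exactly. That minimization problem is NP-hard in general. The theorem bounds neither the running time nor the size of the output of the heuristic variant.

General NP-hardness does not settle the matter, because the words left free by (1) form one fixed, highly structured language. We show that this structure determines a sharp threshold.

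**Technical contribution.** Let $F_k$ be the number of ordered partitions of a $k$-element set. Put $\rho_k=1$ for $k\le2$ and $\rho_k=F_k$ for $k\ge3$.

| number of events $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| optimal factor $\rho_k$ | 1 | 1 | 13 | 75 | 541 |

Let $n$ be the minimum number of states of a DERA for $L$ with constants at most $K$.

First, we give an algorithm, tLChain, that uses the queries of [14] and returns a DERA with at most $\rho_kn$ states (Theorem 11). For a fixed alphabet, its running time is polynomial in $n$, $K$ and the length of the counterexamples. Every hypothesis shown to the Teacher obeys the same size bound. For two events, this is the full minimality guarantee of [14] in polynomial time.

Second, we prove that $\rho_k$ is optimal for every $k$ and every $K\ge1$, unless $\mathsf P=\mathsf{NP}$ (Theorem 16 and Corollary 17). The lower bound holds even if a DERA for $L$ is given and the output may use arbitrarily large constants.

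**Related works.** Grinchtein, Jonsson and Leucker [12] first applied $L^*$ to region words, and our outer loop follows their idea. Their automata keep the region in the state. The algorithm tLSep adapts the learner for separating DFAs of Chen et al. [6]. A recent learner for separating DFAs, by Laumen, Snel and Vaandrager [13], obtains minimality through an SMT solver. Like ours, it uses pairwise distinguishable words as a lower bound on the number of states. Other classes of timed automata are learned in [9, 21, 23].

Minimization of incompletely specified automata goes back to Paull and Unger [16], and Pfleeger [17] proved it NP-hard. Finding a smallest DFA consistent with a sample is NP-hard [11] and hard to approximate [5, 18]. In these results the set of unspecified words is part of the input, whereas here it is fixed.

On the positive side, McCluskey [15] and Tomescu [22] studied machines whose unspecified entries arise only from restrictions on consecutive inputs. For such machines, minimization reduces to graph colouring, and our condition (C1) below plays the same role. Zhang and Shell [24] obtain tractable cases from chordal compatibility graphs. Our upper bound instead applies Dilworth's theorem to an order that comes from the geometry of clocks. Our lower bound is a reduction from Label Cover and uses the standard decoding of short lists of labels.

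## 2 Preliminaries and notations

**Clocks and cells.** Let $\Sigma$ be an alphabet of $k$ events, and let $K\ge1$ be an integer. Each $a\in\Sigma$ has a clock $x_a$. Clocks start at $0$ and grow at the same rate, and $x_a$ is reset just after each occurrence of $a$. Delays between events are nonnegative reals. A *cell* is a set of valuations obtained by choosing, for each clock, one of
$$\{0\},\ (0,1),\ \{1\},\ \dots,\ \{K\},\ (K,\infty).$$
Cells are the simple $K$-constraints of [14].

**Region words.** Let $\Gamma$ be the set of *letters* $(a,c)$, where $a$ is an event and $c$ a cell. Words over $\Gamma$ are *region words*. Each timed word has one region word, which lists its events together with the cells in which they occur. A region word is *consistent* if it arises in this way, and $\mathsf{RegL}$ is the set of consistent words. For a timed language $L$, let $\mathsf{RW}_K(L)$ be the set of region words of its members. We write $\epsilon$ for the empty word and $u^{-1}U=\{z: uz\in U\}$.

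**Automata.** In a $K$-DERA, each transition carries an event and a guard. A guard is a conjunction of comparisons of single clocks with integers in $[0,K]$. Guards with the same source state and event are disjoint, and a word without a run is rejected.

Splitting guards into cells turns a $K$-DERA into a partial DFA over $\Gamma$ with the same states. Conversely, every such DFA is a $K$-DERA, so we identify the two.

**Lemma 1** ([14, Section 3]). *Let $L$ be recognizable by a $K$-DERA. A partial DFA $C$ over $\Gamma$ recognizes $L$, as a $K$-DERA, if and only if it satisfies (1).*

**Regions.** Two valuations are in the same *region*, written $v\equiv v'$, if they lie in the same cell and the fractional parts of their clocks of value at most $K$ are ordered in the same way, ties included. The number $R$ of regions satisfies
$$(2K+2)^k\le R\le F_k(2K+2)^k .$$
Alur and Dill [1] showed that resets preserve $\equiv$, and that if $v\equiv v'$, then for each $t\ge0$ there is $t'\ge0$ with $v+t\equiv v'+t'$.

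Hence the cells visited by $v+t$, as $t$ grows from $0$, depend only on the region $r$ of $v$. We call their sequence $\mathsf{ray}(r)$. While $v+t$ stays in one cell $c$, no clock of value at most $K$ crosses an integer, so the region does not change. We denote this region by $r{\uparrow}c$. The part of $\mathsf{ray}(r)$ from $c$ onwards is $\mathsf{ray}(r{\uparrow}c)$.

For $c\in\mathsf{ray}(r)$, let $r\cdot(a,c)$ be the region obtained from $r{\uparrow}c$ by resetting $x_a$. Let $r_0$ be the region of the zero valuation. The regions reachable from $r_0$ form a partial deterministic automaton $\mathcal R$, computable in time polynomial in $R$. A word $z$ is *feasible from* $r$ if $r\cdot z$ is defined. Induction on the length of the word gives the following.

**Lemma 2.** *A region word is consistent if and only if it is feasible from $r_0$.*

## 3 Greybox learning framework

We recall the protocol and then introduce two notions. Fooling sets give lower bounds on the number of states, and linear colourings will give upper bounds.

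### 3.1 The learning protocol

As in [14], the Student knows $\Sigma$ and $K$. The Teacher knows a language $L$ recognizable by a $K$-DERA, and $n$ is the least number of states of such an automaton. There are two kinds of queries.

- **Membership queries** ask whether a consistent region word is in $\mathsf{RW}_K(L)$.
- **Inclusion queries** ask whether the timed language of a $K$-DERA is contained in $L$, or whether it contains $L$. A negative answer comes with a consistent region word witnessing it.

For fixed $\Sigma$ and $K$, we call a Student *polynomial* if its running time is polynomial in $n$ and the length of the longest counterexample, and polynomial in $n$ alone when counterexamples are shortest possible. The second condition prevents a Student from gaining time by deliberately provoking long counterexamples.

### 3.2 Residuals and fooling sets

Let $U\subseteq\mathsf{RegL}$ be regular. The *residual* of a consistent word $u$ is the pair
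$$\mathsf{res}(u)=(r_0\cdot u,\ u^{-1}U).$$
A residual $s=(r,Z)$ is *live* if $Z\neq\emptyset$, and *accepting* if $\epsilon\in Z$. Every word of $Z$ is feasible from $r$. For $z$ feasible from $r$, put $s\cdot z=(r\cdot z,z^{-1}Z)$, so that $\mathsf{res}(u)\cdot z=\mathsf{res}(uz)$.

**Definition 3** (Fooling set). A *fooling set* of size $f$ for $U$ consists of words $u_1,\dots,u_f$ and suffixes $z_i$, $z_{ij}$ such that:

- $u_iz_i\in U$ for each $i$;
- for $i<j$, both $u_iz_{ij}$ and $u_jz_{ij}$ are consistent, and exactly one of them is in $U$.

These concatenations are its *test words*.

Let $B$ be a partial DFA with $L(B)\cap\mathsf{RegL}=U$. A state of $B$ *hosts* a live residual $s$ if some word with residual $s$ leads to that state. Two live residuals are *merged* if some state hosts both.

**Lemma 4.**

1. *Every live residual is hosted by some state of $B$.*
2. *A state hosts at most one residual with a given region.*
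3. *If $s,s'$ are merged, and $s\cdot z$ and $s'\cdot z$ are defined and live, then $s\cdot z$ and $s'\cdot z$ are merged.*
4. *If $U$ has a fooling set of size $f$, then $B$ has at least $f$ states.*

*Proof.* Every prefix of a word of $U$ has a run in $B$. This gives 1 and, by determinism, 3.

Suppose that $u$ and $u'$ lead to the same state. Whenever $uz$ and $u'z$ are both consistent, $uz\in U$ if and only if $u'z\in U$. If $u$ and $u'$ also lead to the same region, they have the same consistent extensions, so their residuals are equal. This gives 2. The same observation shows that the words $u_i$ of a fooling set, which all have runs, lead to distinct states. ∎

### 3.3 Linear colourings

**Definition 5** (Linear colouring). A *linear colouring* assigns a colour to each state of $\mathcal R$, and a linear order to each colour class, so that within each class:

- **(C1)** if a letter $e$ is feasible from both $r$ and $r'$, then $r\cdot e=r'\cdot e$;
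- **(C2)** if $r<r'<r''$, then every cell on both $\mathsf{ray}(r)$ and $\mathsf{ray}(r'')$ is on $\mathsf{ray}(r')$.

This notion does not involve $L$, so the Student can compute a colouring before asking any query.

## 4 The tLChain algorithm

We first construct a linear colouring with at most $\rho_k$ colours. We then use it to turn a DFA for a set of consistent words into a small DERA and a fooling set. The learner applies this step to each conjecture of $L^*$.

### 4.1 Colouring the regions

**Lemma 6.** *If $k\le2$, there is a linear colouring with one colour.*

*Proof.* For $k=1$, the only state of $\mathcal R$ is $r_0$. Let $\Sigma=\{a,b\}$. After a letter, one clock is $0$. The region is then determined by the interval of the other clock, which the letter specifies. This gives (C1).

Each state $r$ of $\mathcal R$ consists of the valuations with $\min(x_a,x_b)=0$ and $x_b-x_a\in\Delta(r)$, for some interval $\Delta(r)$. These intervals are disjoint, and we order the states as their intervals are ordered.

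From a valuation with minimum $0$, the passage of time reaches exactly the valuations with the same difference $x_b-x_a$. So $c\in\mathsf{ray}(r)$ if and only if $\Delta(r)$ meets $\{v(x_b)-v(x_a):v\in c\}$. This set is an interval because $c$ is convex, and (C2) follows. ∎

With more events, a letter no longer determines the next region, because the order of the fractional parts is missing. That order has $F_k$ possible values, but it changes as time passes. We therefore encode it by an ordered partition that does not change with time and remains usable when clocks exceed $K$.

Let $v$ be a valuation of a finite set of clocks. Group the clocks into *classes* of equal fractional part. The *base* of a class is the least value of a clock in it. Number the classes $B_1,\dots,B_d$ so that their bases satisfy $y_1<\dots<y_d$. For $j\ge2$, let
$$q_j=\bigl|\,(\{y_1,\dots,y_{j-1}\}+\mathbb Z)\cap(y_{j-1},y_j)\,\bigr|.$$
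Place a marker $\#$ and the symbol $B_1$ on a circle. For $j=2,\dots,d$, start just after $B_{j-1}$, move clockwise past $q_j$ symbols, and insert $B_j$ there. The marker counts as a symbol, and the move may go round several times. Let $\chi(v)$ be the ordered partition read clockwise from $\#$.

For example, the valuations $(0,\,1.3,\,1.6)$, $(0.5,\,1.3,\,1.6)$ and $(0.9,\,1.3,\,1.6)$ of $(x_a,x_b,x_c)$ give the orders $bca$, $cab$ and $abc$.

**Lemma 7.**

1. *$\chi(v+t)=\chi(v)$ for all $t\ge0$.*
2. *Let $Y$ be the set of clocks with value at most $K$ in $v$. Then $\chi(v|_Y)$ is the restriction of $\chi(v)$ to $Y$.*
3. *The order of the fractional parts of $v$ is determined by $\chi(v)$ and the integer parts of $v$.*

*Proof.* 1. A translation preserves the classes, their numbering and the numbers $q_j$.

2. The classes that meet $Y$ are $B_1,\dots,B_i$ for some $i$, and restriction to $Y$ preserves their bases. The first $i$ insertions are therefore the same for $v$ and $v|_Y$. Later insertions do not alter the relative order of earlier symbols.

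3. The classes are the blocks of $\chi(v)$. Call the integer part of the base of a class its *level*. The levels are known from the integer parts of $v$. We recover the fractional order of the classes level by level.

Fix a level $\ell$ that occurs. Call the classes $B_1,\dots,B_s$ of smaller level *old*, and the classes $B_{s+1},\dots,B_{s+m}$ of level $\ell$ *new*. By induction we know the fractional order of the old classes, and hence their numbering. Let $g_i$ be the number of old classes whose fractional part is smaller than that of $B_{s+i}$. The fractional parts of the new classes increase with $i$, so
$$0\le g_1\le\dots\le g_m\le s.$$
It suffices to recover the numbering of the new classes and the numbers $g_i$.

For $i\ge2$, the interval $(y_{s+i-1},y_{s+i})$ lies in $[\ell,\ell+1)$ and contains no integer translate of a new base. Hence
$$q_{s+i}=g_i-g_{i-1}.$$
If $s\ge1$, then $q_{s+1}=q^*+g_1$, where $q^*$ counts the integer translates of old bases in $(y_s,\ell)$. The number $q^*$ is known: an old class contributes $\ell-\lfloor y_s\rfloor-1$, plus one if its fractional part exceeds that of $B_s$.

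The marker and the old classes cut the circle into $s+1$ gaps. Number them $0,\dots,s$ clockwise, where gap $0$ is reached by starting just after $B_s$ and passing $q^*$ of these $s+1$ symbols. If $s=0$, there is only one gap. This numbering is determined by the known data.

We claim that $B_{s+i}$ is inserted in gap $g_i$, after all new classes already in that gap. This holds for $i=1$ by the choice of gap $0$. When $B_{s+i}$ is inserted for $i\ge2$, the class $B_{s+i-1}$ is last in gap $g_{i-1}$, and the gaps with larger numbers are still empty. Passing $g_i-g_{i-1}$ symbols therefore leads to the end of gap $g_i$. This proves the claim.

Reading the gaps $0,\dots,s$ in $\chi(v)$, ignoring classes of higher level, now lists the new classes in order and reveals each $g_i$. ∎

**Lemma 8.** *For all $k$ and $K$, a linear colouring with at most $F_k$ colours can be computed in time polynomial in $R$.*

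*Proof.* In each state $r$ of $\mathcal R$, choose a valuation $v_r$ whose values are multiples of $1/(k+1)$ and at most $K+1$. Give $r$ the colour $\chi(v_r)$.

Suppose that $r$ and $r'$ have the same colour and that $c$ is on both rays. Choose $v=v_r+t$ and $v'=v_{r'}+t'$ in $c$. They have the same set $Y$ of clocks of value at most $K$, and the same integer parts on $Y$. Parts 1 and 2 of Lemma 7 give $\chi(v|_Y)=\chi(v'|_Y)$. Part 3, applied to these restrictions, gives $v\equiv v'$. Thus $r{\uparrow}c=r'{\uparrow}c$. This implies (C1), and it shows that the two rays coincide from $c$ onwards.

Write each ray backwards, and sort each colour class lexicographically by these words, breaking ties arbitrarily. If $c$ is on the rays of $r$ and $r''$, their reversed rays have a common prefix ending in $c$. Every word between them has that prefix too, which gives (C2). ∎

### 4.2 Computing a small candidate

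We use Dilworth's theorem [8]: a finite partial order can be partitioned into as many chains as there are elements in a largest antichain. Such a partition and antichain can be found in polynomial time by bipartite matching [10].

**Theorem 9.** *Let $D$ be a DFA accepting a nonempty set $U\subseteq\mathsf{RegL}$. In time polynomial in $|D|$ and $R$, one can compute a fooling set for $U$, of some size $f$, and a $K$-DERA $C$ with at most $\rho_kf$ states such that $L(C)\cap\mathsf{RegL}=U$.*

*Proof.* Take a linear colouring with at most $\rho_k$ colours, from Lemma 6 or Lemma 8. Compute the live residuals from the product of $D$ and $\mathcal R$, identifying states with the same region and the same language.

**The order.** Let $s,s'$ be live residuals whose regions $r,r'$ have the same colour. Put $s\prec s'$ if all of the following hold:

- $r<r'$;
- both or neither of $s,s'$ are accepting;
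- $s\cdot e=s'\cdot e$ for every letter $e$ feasible from both $r$ and $r'$.

Suppose $s\prec s'\prec s''$. By (C2), a letter $e$ feasible from the two outer regions is feasible from the middle one, so $s\cdot e=s'\cdot e=s''\cdot e$. Hence $\prec$ is a strict partial order. For each colour, compute a minimum chain partition and a largest antichain. Let $f$ be the largest size of these antichains. There are at most $\rho_kf$ chains in total.

**The automaton.** The states of $C$ are the chains. The initial state is the chain of $\mathsf{res}(\epsilon)$, and a chain is accepting if its members are. Given a chain and a letter $e$, all members $s$ for which $s\cdot e$ is defined yield the same residual. If there is such a member and this residual is live, the transition on $e$ goes to its chain. Otherwise there is no transition.

By induction on a consistent word $u$, the automaton reaches the chain of $\mathsf{res}(u)$ if this residual is live, and has no run otherwise. Thus $L(C)\cap\mathsf{RegL}=U$.

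**The fooling set.** Take an antichain of size $f$ within one colour. Let $s=(r,Z)$ and $s'=(r',Z')$ be distinct members, with $r\le r'$. We find a word that is feasible from both regions and lies in exactly one of $Z,Z'$.

- If $r=r'$, take any word in the symmetric difference of $Z$ and $Z'$.
- If exactly one of $s,s'$ is accepting, take $\epsilon$.
- Otherwise, since $s\not\prec s'$, some letter $e$ feasible from both regions has $s\cdot e\ne s'\cdot e$. By (C1) these residuals have the same region, so their languages differ on some word $z$ feasible from that region. Take $ez$.

These suffixes, together with an access word and an accepted suffix for each member of the antichain, form a fooling set. Breadth-first search in product automata finds all these words in polynomial time. ∎

With Lemma 4, this yields an exact characterization for two events, even though minimal DERA need not be unique.

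**Corollary 10.** *If $L\ne\emptyset$ and $f$ is the largest size of a fooling set for $\mathsf{RW}_K(L)$, then $f\le n\le\rho_kf$. In particular, $n=f$ when $k\le2$.*

### 4.3 The learning loop

We use the following form of Angluin's theorem [3]. If a language over $\Gamma$ has a total DFA with $N$ states, then $L^*$ reaches a correct conjecture after at most $N$ conjectures, each with at most $N$ states. Its running time is polynomial in $N$, $|\Gamma|$ and the length of the longest counterexample.

The algorithm tLChain runs $L^*$ on $\mathsf{RW}_K(L)$. It answers membership queries on inconsistent words negatively and forwards the others to the Teacher. It treats each conjecture $D$ as follows, ending the round as soon as it has a counterexample for $L^*$.

1. If $D$ accepts an inconsistent word, give a shortest such word to $L^*$.
2. Apply Theorem 9 to $D$, obtaining $C$ and a fooling set for $L(D)$. If $L(D)=\emptyset$, use one rejecting state and the empty fooling set.
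3. Ask a membership query for each test word. If an answer disagrees with $D$, give that word to $L^*$.
4. Ask both inclusion queries for $C$. If both succeed, return $C$. Otherwise give the counterexample to $L^*$.

### 4.4 Correctness of the tLChain algorithm

**Theorem 11.** *Let $L$ be a timed language over $k$ events whose smallest $K$-DERA has $n$ states.*

1. *tLChain terminates after at most $2(nR+1)$ inclusion queries. Its running time is polynomial in $n$, $R$ and the length of the longest counterexample. With shortest counterexamples, it is polynomial in $n$ and $R$.*
2. *It returns a $K$-DERA recognizing $L$.*
3. *The output, and every automaton submitted to the Teacher, has at most $\rho_kn$ states. For $k\le2$, the output has exactly $n$ states.*

*Proof.* The product of a smallest $K$-DERA with $\mathcal R$, completed by a sink, is a total DFA for $\mathsf{RW}_K(L)$ with at most $nR+1$ states. Every word given to $L^*$ is a counterexample to $D$; in step 4 this holds because $L(C)\cap\mathsf{RegL}=L(D)$. A correct conjecture passes all four steps. So the algorithm stops within $nR+1$ rounds, and step 4 ensures that its output recognizes $L$.

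If step 4 is reached, $L(D)$ and $\mathsf{RW}_K(L)$ agree on all test words. The fooling set is then also a fooling set for $\mathsf{RW}_K(L)$, so its size is at most $n$ by Lemma 4. Hence $C$ has at most $\rho_kn$ states.

Steps 1–3 take time polynomial in $n$ and $R$, and so produce counterexamples of polynomial length. Angluin's theorem gives the first time bound. A shortest counterexample in step 4 has length at most $(\rho_kn+1)(n+1)R$, by a product construction. This gives the second. ∎

For a fixed alphabet, $R=O(K^k)$, so these bounds are polynomial in $K$.

## 5 Optimality of the algorithm

Fix $k\ge3$ and $0<\varepsilon<1$. We reduce from Label Cover, in the form given by the PCP theorem [4, 7] and parallel repetition [19].

**Theorem 12** ([4, 7, 19]). *For every $\delta>0$ there is $q$ such that the following problem is NP-hard. The input is a bipartite graph with a relation $\Phi_e\subseteq\{0,\dots,q-1\}^2$ for each edge $e=(\alpha,\beta)$. A labelling $\lambda$ of the vertices satisfies $e$ if $(\lambda(\alpha),\lambda(\beta))\in\Phi_e$. One must distinguish* yes-instances, *where some labelling satisfies every edge, from* no-instances, *where every labelling satisfies at most a fraction $\delta$ of the edges.*

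We build a language with $M$ principal residuals in each of $F_k$ regions. A satisfying labelling lets them share states in groups of $F_k$. In a no-instance, merging a noticeable fraction of them forces too many states further on.

### 5.1 Regions with all clocks below one

Let $\Pi$ be the set of ordered partitions of $\Sigma$. For $\pi\in\Pi$, let $r_\pi$ be the region in which all clocks are below $1$, the clocks of the first block are $0$, clocks in one block are equal, and values increase strictly from block to block. Thus $r_0=r_{(\Sigma)}$. Let $\pi^a$ be obtained from $\pi$ by removing $a$ and putting the block $\{a\}$ in front.

We use the following letters and words.

- $1_a$ is the letter with event $a$ and all clocks in $(0,1)$.
- $0_\pi$ is the letter whose cell contains $r_\pi$ and whose event is the alphabetically first event of the first block of $\pi$. It depends only on that block, and we write $0_a$ when the block is $\{a\}$. Put $\Gamma_0=\{0_\pi:\pi\in\Pi\}$.
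- $z_\pi$ is the region word obtained from a valuation in $r_\pi$ by letting each event occur once, when its clock reaches $1$. Ties are broken alphabetically.

**Lemma 13.** *Let $\pi,\pi'\in\Pi$ and $a\in\Sigma$.*

1. *$r_\pi\cdot1_a=r_{\pi^a}$ and $r_\pi\cdot0_\pi=r_\pi$. No other letter of $\Gamma_0$ is feasible from $r_\pi$.*
2. *$z_\pi$ is feasible from $r_{\pi'}$ if and only if $\pi'=\pi$. Its first letter is neither in $\Gamma_0$ nor of the form $1_a$.*
3. *If $\pi\neq\pi'$, then $\pi^b\ne(\pi')^b$ for some event $b$.*

*Proof.* 1. The letter $1_a$ is read after a short positive delay. A letter of $\Gamma_0$ has a clock equal to $0$, which forces delay zero, so its cell must contain $r_\pi$.

2. If $z_\pi$ is read from $v\in r_{\pi'}$, each event $b$ occurs at time $1-v(x_b)$. The word records the order of the events. It also records whether consecutive events are simultaneous, since the clock of the earlier one is then $0$. So it determines $\pi'$. The cell of its first letter has a clock equal to $1$.

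3. Some two events are compared differently by $\pi$ and $\pi'$. Take a third event for $b$. ∎

All cells in the construction lie in $[0,1]^\Sigma$, so they are cells for every $K\ge1$. Likewise, each $r_\pi$ is a region for every $K\ge1$.

### 5.2 The construction

**Constants.** Let $p=F_{k-1}$ and $J=\{0,\dots,p-1\}$. Choose
$$\theta=\Bigl\lceil\frac{3k+1}{\varepsilon}\Bigr\rceil,\qquad \eta=\frac{\varepsilon}{kp},\qquad 0<\delta<\frac{\eta^3}{8F_k^2\theta^2}.$$
Take $q$ from Theorem 12 and a prime $P\ge\max(p,q)$. We regard $J$ and the set of labels as subsets of the field $\mathbb Z_P$.

Consider an instance with edge set $E$. We may assume that it has $m\ge2$ edges and no isolated vertex. Put $I=E\times\mathbb Z_P\times\mathbb Z_P$. For an integer $h\ge F_k\theta mP$, to be fixed in Lemma 14, let
$$H=|I|^kh,\qquad W=\theta mPh,\qquad M=|I|^kW=\theta mPH .$$

**Binary languages.** An *entry* is a pair in $J\times I$. Consider two entries $(j,(e,y_1,y_2))$ and $(j',(e',y_1',y_2'))$ with $j\ne j'$. They *agree* if $e=e'$ and
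$$\Bigl(\frac{y_1'-y_1}{j'-j},\ \frac{y_2'-y_2}{j'-j}\Bigr)\in\Phi_e .$$
Otherwise they form a *clash*. Both notions are symmetric.

Fix distinct binary codes $\langle\cdot\rangle$, all of one length $O(\log m)$, for two symbols $\mathsf{left}$ and $\mathsf{right}$, the clashes, the pairs $(\alpha,y)$ of a vertex and an element of $\mathbb Z_P$, and the tuples in $I^\Sigma$. Put
$$Y_{\alpha,y}=\{0^{H\deg\alpha}\,1\,\langle\alpha,y\rangle\}.$$
For an entry $(j,\iota)$ with $\iota=((\alpha,\beta),y_1,y_2)$, put
$$X_{j,\iota}=\langle\mathsf{left}\rangle Y_{\alpha,y_1}\ \cup\ \langle\mathsf{right}\rangle Y_{\beta,y_2}\ \cup\bigcup_{\text{clashes }\kappa\ni(j,\iota)}\langle\kappa\rangle\,(0^{H(\kappa,j)})^* .$$
Here $H(\kappa,j)=H$ if $j$ is the smaller of the two $J$-components in $\kappa$, and $H(\kappa,j)=H+1$ otherwise.

For fixed $j$, the languages $X_{j,\iota}$ are pairwise distinct. Indeed, since $m\ge2$, the entry $(j,\iota)$ belongs to some clash $\kappa$, and $\langle\kappa\rangle$ lies in no other $X_{j,\iota'}$.

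**Translation into region words.** For each event $a$, list the $p$ ordered partitions with first block $\{a\}$ as $\tau_{a,j}$, $j\in J$. Define $j(\pi,a)$ by $\pi^a=\tau_{a,j(\pi,a)}$. For a binary word $w$, let $w_a$ be its image under $0\mapsto0_a$, $1\mapsto1_a$. For a binary language $X$, put
$$X^{a,j}=\{w_a\,z_{\tau_{a,j}}:w\in X\},\qquad [a,j,X]=(r_{\tau_{a,j}},\,X^{a,j}).$$
By Lemma 13, both $0_a$ and $1_a$ loop on $r_{\tau_{a,j}}$, and
$$[a,j,X]\cdot w_a=[a,j,w^{-1}X].\tag{2}$$

**The target.** For $\pi\in\Pi$, a tuple $\mathbf i=(\iota_a)_{a\in\Sigma}\in I^\Sigma$ and $1\le d\le W$, let
$$T_{\pi,\mathbf i,d}=\{(0_\pi)^l:0\le l<d\}\cdot\bigcup_{a\in\Sigma}1_a\,\bigl(X_{j(\pi,a),\iota_a}\bigr)^{a,j(\pi,a)} .$$
All its words are feasible from $r_\pi$. For fixed $\pi$, these $M$ languages are distinct: the longest prefix in $(0_\pi)^*$ determines $d$, and the quotient by $1_a$ determines $\iota_a$.

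Fix an event $b$. The *address* $u_{\pi,\mathbf i}$ is the word $1_b\langle\mathbf i\rangle_b$ followed by $k$ letters leading to $r_\pi$. To obtain these letters, let the blocks of $\pi$ occur from last to first, with a short positive delay before each block and no delay inside a block. Addresses are consistent, distinct and of equal length. Define
$$U=\bigcup_{\pi,\mathbf i}u_{\pi,\mathbf i}\,T_{\pi,\mathbf i,W},$$
and let $L$ be the set of timed words with region word in $U$.

Then $\mathsf{RW}_K(L)=U$ for every $K\ge1$. Prefix trees, paths and cycles give a partial DFA for $U$, and hence a $1$-DERA for $L$, in time polynomial in $m$ and $h$. Each pair $(r_\pi,T_{\pi,\mathbf i,d})$ is a live residual of $U$, reached by $u_{\pi,\mathbf i}(0_\pi)^{W-d}$. We call these the *principal* residuals.

### 5.3 The number of states

**Lemma 14.** *One can choose $h$ polynomial in $m$ so that, for every yes-instance, $L$ has a $1$-DERA with at most $(1+\varepsilon)M$ states.*

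*Proof.* Let $\lambda$ satisfy every edge. For $\iota=((\alpha,\beta),y_1,y_2)$ and $j\in J$, put
$$\iota\oplus j=\bigl((\alpha,\beta),\ y_1+j\lambda(\alpha),\ y_2+j\lambda(\beta)\bigr).$$
The entries $(j,\iota\oplus j)$, $j\in J$, agree pairwise. For each $\pi$, the map $\mathbf i\mapsto\mathbf i^\pi=(\iota_a\oplus j(\pi,a))_a$ is a permutation of $I^\Sigma$. Define
$$\hat X_{a,\iota}=\bigcup_{j\in J}(X_{j,\iota\oplus j})^{a,j},\qquad
\hat T_{\mathbf i,d}=\Gamma_0^{<d}\cdot\bigcup_{a}1_a\hat X_{a,\iota_a},\qquad
\hat U=\bigcup_{\pi,\mathbf i}u_{\pi,\mathbf i^\pi}\,\hat T_{\mathbf i,W},$$
where $\Gamma_0^{<d}$ is the set of words over $\Gamma_0$ of length less than $d$.

By Lemma 13, the words of $\hat T_{\mathbf i,W}$ that are feasible from $r_\pi$ are exactly those of $T_{\pi,\mathbf i^\pi,W}$. Hence $\hat U\cap\mathsf{RegL}=U$, and the minimal partial DFA of $\hat U$ recognizes $L$. Its states are the nonempty left quotients of $\hat U$, which we now count.

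- Proper prefixes of addresses give $O(|I|^k\log m)$ quotients.
- There are at most $M$ languages $\hat T_{\mathbf i,d}$.
- The languages $\hat X_{a,\iota}$ have $O(m^3\log m)$ quotients by proper prefixes of codes.
- The quotient of $\hat X_{a,\iota}$ by $\langle\mathsf{left}\rangle_a$ or $\langle\mathsf{right}\rangle_a$ has the form $\bigcup_j(Y_{\alpha,y+j\lambda(\alpha)})^{a,j}$, which depends only on $(a,\alpha,y)$. It consists of $p$ words with the common prefix $(0_a)^{H\deg\alpha}$, so it has $H\deg\alpha+O(\log m)$ quotients. The sum over $(a,\alpha,y)$ is $2kmPH+O(m\log m)$.
- A clash $\kappa$ contains at most one of the entries $(j,\iota\oplus j)$. So the quotient of $\hat X_{a,\iota}$ by $\langle\kappa\rangle_a$ is empty or equals $((0^H)^*)^{a,j}$ or $((0^{H+1})^*)^{a,j}$ for some $j$. These languages have $2kpH+O(1)$ quotients in total.

Since $2p\le mP$, the number of states is at most $M+3kmPH+g(m)$, for a fixed polynomial $g$ with integer coefficients that does not depend on $h$. Take $h=\max(g(m),F_k\theta mP)$. Then $g(m)\le mPH=M/\theta$, so the total is at most $(1+(3k+1)/\theta)M\le(1+\varepsilon)M$. ∎

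**Lemma 15.** *For a no-instance and any $K\ge1$, every $K$-DERA $B$ for $L$ has at least $(1-\varepsilon)F_kM$ states.*

*Proof.* We may assume that $B$ has at most $F_kM$ states. Fix an event $a$ and distinct $j,j'\in J$. By Lemma 4(2), there are at most $F_kM$ merged pairs of residuals with regions $r_{\tau_{a,j}}$ and $r_{\tau_{a,j'}}$. We use Lemma 4(3) and equation (2) to derive new merged pairs from old ones.

**Merged entries agree.** Suppose that $[a,j,X_{j,\iota}]$ and $[a,j',X_{j',\iota'}]$ are merged, and that the two entries form a clash $\kappa$. Read $(\langle\kappa\rangle0^l)_a$ for $0\le l<H(H+1)$. The resulting merged pair determines $l$ modulo $H$ and modulo $H+1$, so all these pairs are distinct. This is impossible, because $H(H+1)>F_k\theta mPH=F_kM$.

**Lists of labels are short.** For a vertex $\alpha$ and $y\in\mathbb Z_P$, let $\Lambda(\alpha,y)$ be the set of labels $\mu$ such that
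$$[a,j,Y_{\alpha,y}]\quad\text{and}\quad[a,j',Y_{\alpha,\,y+(j'-j)\mu}]$$
are merged. From such a pair, read $(0_a)^l$ for $0\le l<H\deg\alpha$. The resulting merged pair determines $\alpha$, $y$, $\mu$ and $l$. Therefore
$$\sum_{\alpha,y}H\deg\alpha\cdot|\Lambda(\alpha,y)|\le F_k\theta mPH .$$
Dividing by $mPH$ shows that, for $\iota=((\alpha,\beta),y_1,y_2)$ uniform in $I$,
$$\mathbb E\bigl[\,|\Lambda(\alpha,y_1)|+|\Lambda(\beta,y_2)|\,\bigr]\le F_k\theta.\tag{3}$$

**Few entries are merged.** Call $\iota$ *bad for* $(a,j,j')$ if $[a,j,X_{j,\iota}]$ is merged with some $[a,j',X_{j',\iota'}]$. The two entries then agree. Reading $\langle\mathsf{left}\rangle_a$ and $\langle\mathsf{right}\rangle_a$ shows that $\Phi_{(\alpha,\beta)}$ meets $\Lambda(\alpha,y_1)\times\Lambda(\beta,y_2)$.

Suppose that a fraction at least $\eta$ of $I$ is bad, and put $t=2F_k\theta/\eta$. By (3) and Markov's inequality, a fraction at least $\eta/2$ of $I$ is bad and has both lists of size at most $t$.

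Label the vertices independently at random. For each $\alpha$, choose $y$ uniformly in $\mathbb Z_P$, and then a uniform label in $\Lambda(\alpha,y)$, or any label if this list is empty. The expected fraction of satisfied edges is at least
$$\frac{\eta}{2t^2}=\frac{\eta^3}{8F_k^2\theta^2}>\delta,$$
a contradiction. So for every $(a,j,j')$, the bad fraction is less than $\eta$.

**Counting states.** Call the principal residual $(r_\pi,T_{\pi,\mathbf i,d})$ *clean* if there are no $a$ and $j'\ne j(\pi,a)$ such that $\iota_a$ is bad for $(a,j(\pi,a),j')$. By the union bound, at least $(1-kp\eta)F_kM=(1-\varepsilon)F_kM$ principal residuals are clean.

No state hosts two clean residuals. If they have the same region, this is Lemma 4(2). If their regions are $r_\pi\ne r_{\pi'}$, Lemma 13(3) gives an event $a$ with $j(\pi,a)\ne j(\pi',a)$. Reading $1_a$ would then show that $\iota_a$ is bad for $(a,j(\pi,a),j(\pi',a))$. Since every clean residual is hosted, the bound follows. ∎

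Theorem 12 and Lemmas 14 and 15 prove the following.

**Theorem 16.** *Fix $k\ge3$ and $0<\varepsilon<1$. Given a $1$-DERA $A$ over $k$ events and an integer $M$, it is NP-hard to distinguish between these cases:*

- *some $1$-DERA with at most $(1+\varepsilon)M$ states is equivalent to $A$;*
- *every DERA equivalent to $A$, whatever its maximal constant, has at least $(1-\varepsilon)F_kM$ states.*

**Corollary 17.** *Fix $k\ge3$, $K\ge1$ and $\rho<F_k$. Unless $\mathsf P=\mathsf{NP}$, no polynomial Student always returns a DERA for the target with at most $\rho n$ states.*

*Proof.* Choose $\varepsilon$ with $\rho(1+\varepsilon)<(1-\varepsilon)F_k$. Given $A$ and $M$, simulate the Teacher for the language of $A$. Answer membership queries by running $A$. Answer inclusion queries, with shortest counterexamples, by breadth-first search in the product of the hypothesis, $A$ and $\mathcal R$.

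Since $n$ is at most the number of states of $A$, the simulation takes polynomial time. The output has fewer than $(1-\varepsilon)F_kM$ states in the first case of Theorem 16, and at least that many in the second. ∎

## 6 Discussions

Theorem 11 and Corollary 17 show that, unless $\mathsf P=\mathsf{NP}$, the best factor achievable in polynomial time is exactly $\rho_k$. In particular, the minimality guarantee of [14] can be met in polynomial time precisely when there are at most two events. With more events the obstacle is purely computational: once tLChain has stopped, exhaustive search finds a minimal $K$-DERA without further queries.

In the experiments of [14], only some events are tracked by clocks. The proofs of Lemma 8 and Theorem 9 do not depend on which clocks a letter resets. With $t$ tracked events they give the factor $F_t$ for any alphabet, and hence a minimal automaton when one event is tracked.

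The running time of tLChain is polynomial in the number of regions, so it is exponential in $k$ and depends on the value of $K$ rather than its bit length. As in [14], the output has cells as guards, and only its states are counted. We have not implemented the algorithm. An implementation could use the counterexample processing of Rivest and Schapire [20], and could merge states of different colours heuristically without losing the guarantee.
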